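# Two-Sample Integration by Parts for Temperature Scaling in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be sampled at a new temperature without retraining if its score stays close to the rescaled score of the tempered process. The main theorem of Ni et al. [2026] bounds this difference uniformly by $O(\sigma^2)$. Their proof compares two posterior means with the posterior mode, using two Stein identities, a Taylor remainder, and a second-moment estimate. We compare the two means directly. One integration by parts against two independent posterior samples writes their difference as the expectation of a pointwise bounded function. This proves the full theorem with no mode, no Taylor remainder, and no moment estimate. It also lowers the factor $\tau^2+1$ to $(\tau^4+1)/(\tau^2+1)$.

## 1 Introduction

Molecular distributions are sharply peaked, which makes low-temperature sampling useful for diffusion-based generation. The TREASSURE sampler of Ni et al. [2026] multiplies the injected noise by a temperature $\tau$ and keeps the pretrained score. This is justified by their Temperature Scaling Approximation theorem (Theorem 2.1, restated as Theorem B.1), which bounds the resulting score error without assuming Gaussian or log-concave data.

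By Tweedie's formula, the error is a multiple of $\mathbb E[Y]-\mathbb E[Z]$, where $Y$ and $Z$ have densities proportional to $e^{-f/\tau^2}$ and $e^{-f}$ for one strongly convex function $f$. Earlier arguments locate each mean separately [Dehaene and Barthelmé, 2015, Morales et al., 2026, Ni et al., 2026]. They linearize $\nabla f$ at a fixed point, which leaves a quadratic remainder, and then need a second argument to bound the expectation of that remainder.

We instead linearize $\nabla f$ *between the two samples*. If $H$ is the Hessian of $f$ averaged over the segment from $z$ to $y$, then $y-z=H^{-1}[\nabla f(y)-\nabla f(z)]$ holds exactly. For independent $Y$ and $Z$, integration by parts turns this into

$$
\mathbb E[Y-Z]=\sum_{j=1}^d\mathbb E\Big[\big(\tau^2\partial_{y_j}-\partial_{z_j}\big)H^{-1}(Y,Z)\Big]e_j, \tag{1}
$$

where $e_1,\dots,e_d$ is the standard basis. The hypotheses bound each integrand at every point, so nothing needs to be known about where the samples concentrate.

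This note makes two contributions:

(1) **A simpler proof** of the full theorem, with a smaller constant. Appendix A.1 contains the whole argument, which uses only calculus.

(2) **A tightness check.** The same identity gives the leading term of the error and shows that the new bound cannot be lowered by a universal factor.

## 2 Temperature Scaling and Score Reuse

### 2.1 Construction of the Two Marginals

We keep the assumptions of Ni et al. [2026]. Fix $\tau>0$ and $U\in C^3(\mathbb R^d)$ such that $p_0\propto e^{-U}$ and $p_0^{(\tau)}\propto e^{-U/\tau^2}$ are normalizable and, for every $z$,

$$
\|\nabla^2U(z)\|_{\rm op}\le C_2,\qquad
\|\nabla^3U(z)\|_{\rm op}:=\sup_{\|v\|=1}\|\partial_v\nabla^2U(z)\|_{\rm op}\le C_3 .
$$

The schedules $\mu,\sigma$ are continuous on $[0,1]$ and positive on $(0,1)$, with $\mu(0)=1$ and $\sigma(0)=0$. The function $\mu$ is non-increasing and $\sigma/\mu$ is non-decreasing. Put

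$$
t_m=\sup\big\{t\in[0,1]:\sigma(t)/\mu(t)\le(2C_2)^{-1/2}\big\},
$$

with $t_m=1$ when $C_2=0$. As in the source, $\mu(t_m)>0$ and $\sigma>0$ on $(0,t_m]$.

Tempering both the data and the noise gives the marginal

$$
p_t^{(\tau)}(x)=\int p_0^{(\tau)}(z)\,\mathcal N\big(x;\mu(t)z,\tau^2\sigma(t)^2I\big)\,dz. \tag{2}
$$

The original marginal is $p_t=p_t^{(1)}$, and the score-reuse error is

$$
\mathcal E_t(x)=\tau^2\nabla\log p_t^{(\tau)}(x)-\nabla\log p_t(x).
$$

### 2.2 Theoretical Analysis of the Score-Reuse Error

Write $\kappa=(\tau^4+1)/(\tau^2+1)$, and note that $\kappa<\tau^2+1$.

**Theorem 2.1 (Temperature Scaling Approximation).** *Under the assumptions of Section 2.1, let $t\in(0,t_m]$, $\mu=\mu(t)$ and $\sigma=\sigma(t)$. Then for every $x\in\mathbb R^d$,*

$$
\|\mathcal E_t(x)\|\;\le\;\frac{\kappa\,C_3d\,\mu\,\sigma^2}{2(\mu^2-C_2\sigma^2)^2}\;\le\;\frac{2C_3d(\tau^2+1)}{\mu(t_m)^3}\,\sigma^2 . \tag{3}
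$$

The outer inequality is the theorem of Ni et al. [2026]. The middle expression is the sharper estimate inside their proof (their equation 30), with $\kappa$ replacing $\tau^2+1$.

## 3 Validation in the Low-Noise Limit

Since (1) is exact, it also determines the leading term of the error. This term is the familiar skewness correction of Laplace's method [Dehaene and Barthelmé, 2015, Katsevich, 2023]. It is not needed for Theorem 2.1.

**Proposition 3.1 (Leading Term).** *Under the assumptions of Section 2.1, for each fixed $x$,*

$$
\lim_{t\downarrow0}\frac{\mathcal E_t(x)}{\sigma(t)^2}=\frac{1-\tau^2}{2}\,\nabla\Delta U(x).
$$

The proof is in Appendix A.2. For an example, take $d=1$, $U(z)=z^2/2+\sin z$ and $x=0$, with $C_2=2$ and $C_3=1$. As $t\downarrow0$, the ratio of the true error to the middle expression in (3) tends to

$$
\frac{|1-\tau^2|}{\kappa}=\frac{|1-\tau^4|}{1+\tau^4}.
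$$

This equals $15/17$ at $\tau=1/2$ and tends to $1$ as $\tau\to0$. Hence the first inequality in (3) fails if its right side is multiplied by any fixed constant below $1$.

## 4 Conclusion

The Temperature Scaling Approximation theorem follows from one identity and a bound on the derivative of a matrix inverse. The identity also accounts for each factor in the estimate. The dimension counts the terms of a divergence, and $C_3$ comes from differentiating the Hessian. Two inverse Hessians supply $\sigma^4$, which Tweedie's formula reduces to $\sigma^2$.

## A Theoretical Proofs

### A.1 Temperature Scaling Approximation

*Proof of Theorem 2.1.* Fix $t$ and $x$, and set

$$
f(z)=U(z)+\frac{\|x-\mu z\|^2}{2\sigma^2},\qquad m=\frac{\mu^2}{\sigma^2}-C_2 .
$$

Since $t\le t_m$, we have $C_2\sigma^2\le\mu^2/2$, so $m>0$. Moreover $\nabla^2f\succeq mI$ and $\nabla^3f=\nabla^3U$. Let $(Y,Z)$ have the product density

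$$
\rho(y,z)\propto e^{-f(y)/\tau^2-f(z)} .
$$

**(a) The error is a difference of means.** The Gaussian kernel in (2) has bounded gradient, so we may differentiate under the integral. This gives $\tau^2\nabla\log p_t^{(\tau)}(x)=(\mu\,\mathbb E[Y]-x)/\sigma^2$, and likewise $\nabla\log p_t(x)=(\mu\,\mathbb E[Z]-x)/\sigma^2$. Therefore

$$
\mathcal E_t(x)=\frac{\mu}{\sigma^2}\,\mathbb E[Y-Z]. \tag{4}
$$

**(b) A pointwise bound.** Define

$$
H(y,z)=\int_0^1\nabla^2f\big(ry+(1-r)z\big)\,dr\succeq mI,\qquad D_j=\tau^2\partial_{y_j}-\partial_{z_j}.
$$

The matrix $H$ is $C^1$, and the chain rule gives

$$
D_jH=\int_0^1\big(\tau^2r-(1-r)\big)\,(\partial_j\nabla^2U)\big(ry+(1-r)z\big)\,dr. \tag{5}
$$

Since $D_j(H^{-1})=-H^{-1}(D_jH)H^{-1}$,

$$
\|D_j(H^{-1})\|_{\rm op}\le\frac{C_3}{m^2}\int_0^1\big|\tau^2r-(1-r)\big|\,dr=\frac{\kappa C_3}{2m^2}. \tag{6}
$$

**(c) One integration by parts.** We have $D_j\rho=-[\partial_jf(y)-\partial_jf(z)]\,\rho$. The fundamental theorem of calculus, applied to $\nabla f$ on the segment from $z$ to $y$, therefore gives

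$$
(y-z)\,\rho=H^{-1}\big[\nabla f(y)-\nabla f(z)\big]\rho=-\sum_{j=1}^d(D_j\rho)\,H^{-1}e_j .
$$

Integrate over $\mathbb R^{2d}$ and move $D_j$ onto $H^{-1}$. There is no boundary term: $H^{-1}$ and $D_j(H^{-1})$ are bounded, $\nabla f$ grows at most linearly, and $\rho$ has Gaussian tails by strong convexity. We obtain

$$
\mathbb E[Y-Z]=\sum_{j=1}^d\mathbb E\big[D_j(H^{-1})\big]e_j,
$$

which is (1). By (4) and (6),

$$
\|\mathcal E_t(x)\|\le\frac{\mu}{\sigma^2}\cdot\frac{\kappa C_3d}{2m^2}=\frac{\kappa\,C_3d\,\mu\,\sigma^2}{2(\mu^2-C_2\sigma^2)^2}.
$$

The second inequality in (3) follows from $\mu^2-C_2\sigma^2\ge\mu^2/2$, $\mu\ge\mu(t_m)$ and $\kappa\le\tau^2+1$. ∎

Theorem B.1 of Ni et al. [2026] also records that $f$ is strongly convex and so has a unique minimizer. This is the inequality $\nabla^2f\succeq mI$ above. The minimizer plays no part in our argument.

### A.2 The Low-Noise Limit

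*Proof of Proposition 3.1.* Keep the notation of Appendix A.1. Equations (1) and (4) give

$$
\frac{\mathcal E_t(x)}{\sigma^2}=-\mu\sum_{j=1}^d\mathbb E\big[(\sigma^2H)^{-1}(D_jH)(\sigma^2H)^{-1}\big]e_j. \tag{7}
$$

Because $\|\sigma^2H-\mu^2I\|_{\rm op}\le C_2\sigma^2$, we have $(\sigma^2H)^{-1}\to I$ uniformly as $t\downarrow0$.

The variable $W=(\mu Y-x)/\sigma$ has density proportional to

$$
\exp\Big(-\tau^{-2}\Big[U\big((x+\sigma w)/\mu\big)+\tfrac12\|w\|^2\Big]\Big).
$$

On $(0,t_m]$, both $x/\mu$ and $\sigma/\mu$ are bounded and $C_2\sigma^2/\mu^2\le1/2$. Expanding $U$ at $x/\mu$ thus shows that the bracket is at least $\|w\|^2/4-K(1+\|w\|)$, with $K$ independent of $t$. By dominated convergence, $W$ converges in law to $\mathcal N(0,\tau^2I)$. Hence $Y\to x$ in probability, and the case $\tau=1$ gives the same for $Z$.

By (5) and continuity of $\nabla^3U$, the uniformly bounded matrices $D_jH(Y,Z)$ converge in probability to $\frac{\tau^2-1}{2}\,\partial_j\nabla^2U(x)$. Pass to the limit in (7) and use $\sum_j(\partial_j\nabla^2U)e_j=\nabla\Delta U$. ∎

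## B Related Work

**Temperature Control for Diffusion Models.** Score-rescaling rules have been derived for isotropic Gaussians [Ingraham et al., 2023] and their mixtures [Xu et al., 2026]. Goyal and Yadav [2026] temper the data while leaving the noise unchanged, so they study a different error. The theorem reproved here is due to Ni et al. [2026]. The curvature bound on $f$ and step (a) also appear in their proof, and step (a) is Tweedie's formula [Efron, 2011].

**Means and Modes of Log-Concave Densities.** The closest arguments outside diffusion modeling bound the distance from a mean to the mode. In one dimension and at unit temperature, Dehaene and Barthelmé [2015] obtain $C_3/(2m^2)$ by expanding $f'$ at the mean and using the Brascamp–Lieb variance bound. Morales et al. [2026, Theorem 4.1] obtain $\tau^2C_3d/m^2$ in every dimension, for energies with Lipschitz Hessian. Applying their result at both temperatures gives the bound of Ni et al. with an extra factor of two.

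**Origins of the Ingredients.** Writing an amplitude as a multiple of the phase gradient and integrating by parts is classical in Laplace and stationary-phase asymptotics [Bleistein and Handelsman, 1975, Hörmander, 1983]. Integration by parts against a density also underlies Stein's method [Stein, 1986]. The averaged Hessian is standard in quasi-Newton analysis [Nocedal and Wright, 2006], and duplicated variables are standard in correlation inequalities [Ginibre, 1970]. Our contribution is to combine these at two temperatures in identity (1), for which we know no earlier source.

## C Differences to Related Proofs

Table 1 lists what each argument needs after the reduction (4).

**Table 1:** Ingredients used to obtain $\|\mathbb E[Y-Z]\|\le c\,C_3d/(2m^2)$. The first two results are applied at each temperature and combined by the triangle inequality.

| Argument | Uses the mode | Taylor remainder | Second-moment bound | Integration-by-parts identities | Factor $c$ |
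|---|---|---|---|---|---|
| Dehaene and Barthelmé ($d=1$) | Yes | Yes | Brascamp–Lieb | 1 | $\tau^2+1$ |
| Morales et al. | Yes | Yes | Brascamp–Lieb and their Theorem 3.1 | 2 | $2(\tau^2+1)$ |
| Ni et al. | Yes | Yes | Second Stein identity | 2 | $\tau^2+1$ |
| **Appendix A.1** | **No** | **No** | **None** | **1** | $(\tau^4+1)/(\tau^2+1)$ |

Moving the expansion point from the mode to the mean, as Dehaene and Barthelmé do, still leaves a remainder and a variance to estimate. The exact linearization between $y$ and $z$ removes both. The only tool added in exchange is the formula for the derivative of an inverse matrix.

## D Limitations

Like the original bound, (3) assumes global derivative bounds and does not vanish at $\tau=1$, although the error does. It concerns a fixed temperature and does not identify the output law of an annealed sampler. We do not revisit the KL-evolution identity of Ni et al. (their Theorem 2.2), a Fokker–Planck computation that is logically independent of the theorem proved here.
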